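# Inverse Parametric Optimization with Nearly Square-Root Many Constraints for Partitions of Bounded Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hempel, Goulart, and Lygeros showed that a continuous piecewise affine function with $n$ components, defined over a regular subdivision with $n_r$ regions, is a linear image of the solution to a parametric quadratic program with $2nn_r$ constraints. We show that $\sqrt{nn_r}$ constraints suffice, up to a factor polynomial in the number of parameters and in the bit length of the coefficients that define the subdivision. The program is strictly convex, the representation is exact, and the affine pieces may have arbitrary real coefficients. The result also covers non-regular partitions whose regions have few facets. A lower bound of order $\sqrt{nn_r}$, for $n<n_r$, shows that the square root cannot be improved, even by nonconvex linear complementarity models. The construction uses very large coefficients. With no restriction on dimension or bit length, the worst-case number of constraints for regular subdivisions is exactly $n_r-1$.

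## I. INTRODUCTION

Consider the parametric quadratic program (PQP)

$$\min_z\ \tfrac12 z^\top Qz+(R\xi)^\top z\quad\text{s.t.}\quad Fz\le G\xi, \tag{1}$$

where $Q=Q^\top\succeq0$, $\xi:=(p,1)$, and the parameter $p$ ranges over a bounded polytope $\Omega\subset\mathbb R^m$. We say that (1) *generates* $f:\Omega\to\mathbb R^n$ if it has a unique solution $z(p)$ for every $p\in\Omega$ and $f(p)=Tz(p)$ for a fixed matrix $T$. Its *size* is the number of rows of $F$.

Hempel, Goulart, and Lygeros [1] proved that every continuous piecewise affine (PWA) function is generated by a PQP. For a regular subdivision with $n_r$ regions, their PQP has size $2nn_r$. If $f$ is the transition map of a hybrid system, the optimality conditions give a linear complementarity (LC) model with one complementarity variable per constraint. This model is smaller than the one obtained from the general conversion in [2], and it is used for optimal control in [3].

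Convex liftings reduce the number of decision variables to $n+1$ [4], and the minimal complexity of a generating problem is described as open in [5]. Other bounds come from neural networks, since a ReLU network yields a PQP with two constraints per neuron [6]. A scalar PWA function can be represented with $O(n_r^2)$ neurons in any dimension [7], $O(n_r)$ in the plane [8], and $O(\sqrt{n_r})$ on the line [9]. Square-root bounds also hold for the virtual extension complexity of polygons [10] and the extension complexity of random polytopes in fixed dimension [11]. We know of no sublinear bound for general Voronoi diagrams or Delaunay triangulations of integer points in higher dimensions.

This paper determines how far the bound $2nn_r$ can be lowered.

- Our main result, Theorem 3, gives a strictly convex generating PQP of size $\beta^{O(1)}\sqrt{nn_r}$ for partitions of *precision* $\beta$. This quantity bounds the dimension, the bit length of the coefficients of the partition and, unless a convex lifting is given, the number of inequalities per region.
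- Theorem 1 shows that size $0.3\sqrt{n(n_r-1)}$ can be necessary for $n<n_r$, already at precision $O(m+\log n_r)$. For fixed $m$ and polylogarithmic precision, the two bounds agree up to a polylogarithmic factor.
- Theorem 2 gives size $n_r-1$ for every regular subdivision. No smaller bound depends on $n_r$ alone.
- Theorem 4 gives LC models of size $O(\sqrt{n_r})$ for arbitrary real data, when the dimensions and the number of facets per region are fixed. These models need not come from a convex problem.

The main difficulty is to identify the region containing $p$ with far fewer constraints than there are regions. We test about $\sqrt{n_r}$ regions simultaneously, using the polynomial interpolation of the Merlin–Arthur protocols in [12], [13]. Those protocols need a prover and a random evaluation point. We instead evaluate at one large integer (Kronecker substitution) and recover the polynomial by bit extraction [14]. This handles integer parameters. To obtain exact values at all real parameters, we adapt the decomposition of Frank and Tardos [15] and take a median of shifted copies, as in [16].

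*Notation:* We write $d:=m+1$ and $t_+:=\max(t,0)$. The $j$th entry of $v$ is $v^{[j]}$, and $\mathbf 1$ is a vector of ones. Inequalities and $\lfloor\cdot\rfloor$ act component-wise. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial bound with absolute constants.

## II. LIMITS OF EXTENDED INVERSE QUADRATIC OPTIMIZATION

A *partition* of $\Omega$ consists of $n_r\ge2$ polytopes $\Omega_i$ that cover $\Omega$ and have non-empty, pairwise disjoint interiors. It is a *regular subdivision* if there are affine functions $h_i$ with

$$\Omega_i=\{p\in\Omega\mid h_i(p)\ge h_j(p)\ \ \forall j\}.$$

The $h_i$ describe the lower faces of the lifted point configuration used in [1]. Throughout, $f$ is continuous and equals its local function $f_i(p)=W_i\xi$ on $\Omega_i$, where $W_i\in\mathbb R^{n\times d}$.

An *LC model* of $f$ of size $M$ is a system

$$y=A\xi+Bw,\qquad v=C\xi+Dw,\qquad 0\le w\perp v\ge0, \tag{2}$$

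with $w\in\mathbb R^M$, that is solvable for every $p\in\Omega$ and all of whose solutions have $y=f(p)$.

**Problem 1** (Smallest model). Given $f$, find the least size of a generating PQP, or of an LC model. The number of decision variables is unrestricted.

We begin with lower bounds. The first two come from a dimension count of the kind used for generic polygons in [17].

**Theorem 1** (Lower bounds). *The following hold for the size $M$ of every generating PQP and every LC model.*

1. *Let $\mathcal S$ be the space of continuous scalar functions that are affine on each region of a given partition. For almost every $f\in\mathcal S^n$,*
$$M(M+n+d)\ge n(\dim\mathcal S-d).$$
2. *Let $n<n_r$, and divide $[0,n_r]\times[0,1]^{m-1}$ into $n_r$ unit cubes. Some $f$ over this regular subdivision requires $M\ge0.3\sqrt{n(n_r-1)}$.*
3. *If $\max(n,m)\ge n_r-1$, some $f$ over a regular subdivision with $n_r$ regions requires $M\ge n_r-1$.*

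*Proof.* We first show that either kind of model gives a subspace $\mathcal W\subseteq\mathbb R^{d+2M+n}$ of dimension $d+M$ such that, for $p\in\Omega$,

$$y=f(p)\iff\exists\,w,v:\quad(\xi,w,v,y)\in\mathcal W,\quad 0\le w\perp v\ge0. \tag{3}$$

For (2) this is immediate. For (1), uniqueness implies $\ker Q\cap\ker F=\{0\}$, because adding a vector from this intersection to $z$ preserves the KKT conditions. Hence $[Q\ \ F^\top]$ has full row rank, and the solutions $(\xi,z,w)$ of $Qz+R\xi+F^\top w=0$ form a space of dimension $d+M$. The map $(\xi,z,w)\mapsto(\xi,w,G\xi-Fz,Tz)$ is injective on this space. Its image satisfies (3) by the KKT conditions.

For the first claim, the possible subspaces $\mathcal W$ are covered by finitely many charts with $(d+M)(M+n)$ coordinates each. Property (3) is a first-order condition on these coordinates and on $f\in\mathcal S^n$, and it determines $f$. By the Tarski–Seidenberg theorem, $f$ is a semialgebraic function of the coordinates. Such functions do not increase dimension [18, Ch. 2]. The functions with a model of size $M$ therefore form a null set unless $(d+M)(M+n)\ge n\dim\mathcal S$, which is the stated inequality.

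Fixing parameters or discarding outputs does not increase the size of a model. It thus suffices to prove the other claims in the smallest dimensions.

For the second claim take $m=1$, so that $\dim\mathcal S=n_r+1$. Put $X:=\sqrt{n(n_r-1)}\ge n$. The first claim gives $M(M+3X)\ge X^2$, hence $M\ge0.3X$.

For the third claim, first let $n=n_r-1$, $m=1$, and $f^{[j]}(p)=(p-j)_+$ on $[0,n_r]$. The vectors $(\xi,f(p))$ span a space of dimension $n_r+1$ and lie in a projection of $\mathcal W$. Hence $2+M\ge n_r+1$.

Now let $n=1$, $m=n_r-1$, and $f(p)=\max(0,p^{[1]},\dots,p^{[m]})$ on $[-1,1]^m$. If $M<n_r-1$, then $2M+1<\dim\mathcal W$, so $\mathcal W$ contains a non-zero vector $((e,0),0,0,\gamma)$. By (3), $f(te)=t\gamma$ for small $|t|$. But $f(te)+f(-te)=0$ forces $e=0$, and then $\gamma=0$, a contradiction. $\square$

The third bound is attained by a weighted isotonic regression. The connection between such problems and convex envelopes is classical [19]. Here one regression generates all continuous PWA functions over the subdivision, up to affine terms.

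**Theorem 2** (Dimension-free optimum). *Every continuous PWA function over a regular subdivision is generated by a strictly convex PQP of size $n_r-1$.*

*Proof.* Choose $p_0\in\Omega$ where the $h_i$ take distinct values, and number the regions so that $h_1(p_0)>\dots>h_{n_r}(p_0)$. With $g_j:=h_j-h_{j+1}$, consider

$$\min_t\ \sum_{j=1}^{n_r-1}\Big(\tfrac12g_j(p_0)\,t_j^2+g_j(p)\,t_j\Big)\quad\text{s.t.}\quad t_1\ge\dots\ge t_{n_r-1}\ge0. \tag{4}$$

This problem is strictly convex. Its feasible points correspond, through $\iota(\tau):=1+|\{j\mid t_j>\tau\}|$, to the non-increasing, right-continuous functions $\iota:[0,\infty)\to\{1,\dots,n_r\}$ that are eventually $1$. With $\phi_i(\tau):=h_i(p)+\tau h_i(p_0)$, the cost equals

$$\sum_j\int_0^{t_j}(\phi_j-\phi_{j+1})\,d\tau=\int_0^\infty\big(\phi_1(\tau)-\phi_{\iota(\tau)}(\tau)\big)\,d\tau.$$

The slopes of the $\phi_i$ decrease with $i$, so the least index maximizing $\phi_i(\tau)$ is such a function $\iota$. It minimizes the integrand pointwise and therefore corresponds to the solution $t^*$.

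For this $\iota$, the point $p_\tau:=(p+\tau p_0)/(1+\tau)$ lies in $\Omega_{\iota(\tau)}$. The function $(1+\tau)(f-f_1)(p_\tau)$ is continuous and PWA in $\tau$, vanishes for large $\tau$, and has slope $f_{\iota(\tau)}(p_0)-f_1(p_0)$. Integrating the slope gives

$$f(p)=f_1(p)+\sum_{j=1}^{n_r-1}t_j^*\big(f_j(p_0)-f_{j+1}(p_0)\big).$$

The term $f_1(p)$ is supplied by unconstrained variables $y$ with cost $\frac12\|y\|_2^2-f_1(p)^\top y$. $\square$

## III. SMALL GENERATING PROBLEMS FOR PWA FUNCTIONS

We now show that the square root in Theorem 1 is nearly attained. Let $\beta\ge d$ be an integer, and call an integer *short* if its absolute value is at most $2^\beta$. A partition has *precision* $\beta$ if at least one of the following holds.

- **(A)** Each region is defined by at most $\beta$ inequalities with short coefficients.
- **(B)** The partition is regular with $h_i(p)=a_i^\top\xi/\delta_i$, where $\delta_i\ge1$ and the entries of $a_i$ are short. Moreover, $\Omega$ is defined by inequalities, any number of them, with short coefficients.

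Distinct regions have distinct data, so $\log n_r\le\mathrm{poly}(\beta)$ in both cases.

By Cramer's rule, every triangulation with $b$-bit integer vertices satisfies (A) with $\beta=\mathrm{poly}(m,b)$. Likewise, (B) covers regular subdivisions with $b$-bit integer vertices and heights, including Delaunay subdivisions. It also covers Voronoi and power diagrams in a box, given $b$-bit integer data. In case (B) the number of facets per region is unrestricted.

**Theorem 3** (Generating problems of nearly square-root size). *There is an absolute constant $\kappa$ with the following property. Every continuous PWA function $f:\Omega\to\mathbb R^n$ over a partition of precision $\beta$ is generated by a PQP with $Q=I$ whose numbers of constraints and variables are both at most*

$$\beta^\kappa\sqrt{nn_r}.$$

*The local functions may have arbitrary real coefficients.*

The last example in the proof of Theorem 1 shows that some dependence on the dimension is unavoidable. We prove Theorem 3 in Section III-D, after developing three ingredients.

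### A. Rectifier programs

A *rectifier program* is a sequence of *gates* $w_k=(g_k)_+$, where $g_k$ is a real linear combination of the inputs and of $w_1,\dots,w_{k-1}$. Its outputs are linear combinations of the inputs and gates. It is thus a ReLU network with skip connections and no biases.

Only gates are counted. The maximum and minimum of two values cost one gate. If all inputs vanish, so do all gates and outputs.

The following is a version of [6, Lem. 3].

**Lemma 1** (From programs to PQPs). *If a rectifier program with $S$ gates maps $\xi$ to $f(p)$ for all $p\in\Omega$, then $f$ is generated by a PQP with $Q=I$, $2S$ constraints, and $S+n$ variables.*

*Proof.* Write the output as $A\xi+Bw$, and let $g_{jk}$ be the coefficient of $w_k$ in $g_j$. Consider

$$\min_{z,y}\ \tfrac12\|z\|_2^2+s^\top z+\tfrac12\|y\|_2^2-(A\xi)^\top y\quad\text{s.t.}\quad z_k\ge0,\quad z_k\ge g_k(\xi,z)\quad\forall k.$$

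The point $(z,y)=(w,A\xi)$ is feasible, and for each $k$ at least one of the two constraints is active. Denoting their multipliers by $\mu_k$ and $\nu_k$, stationarity in $z_k$ reads

$$w_k+s_k+\sum_{j>k}g_{jk}\nu_j=\mu_k+\nu_k.$$

Proceed from $k=S$ down to $1$. If the $\nu_j$ with $j>k$ are bounded on $\Omega$, a sufficiently large constant $s_k$ makes the left side non-negative on $\Omega$. Assign this bounded value to the multiplier of an active constraint, and set the other multiplier to zero. The KKT conditions then hold, and $f(p)=y+Bz$. $\square$

A program is continuous, so it cannot turn arbitrarily small differences into bits of unit height. We therefore let the height vary. A bit $b\in\{0,1\}$ is *given at level* $\rho\ge0$ if the values $\rho$ and $\rho b$ are available. An integer is given at level $\rho$ if its two's complement bits are.

A value $t$ is *dominated* by $\rho$ if $|t|\le\Lambda\rho$ for some constant $\Lambda$ and all inputs under consideration. The magnitude of $\Lambda$ never affects a gate count. We use three operations.

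**(R1) Logic.** Negation is $\rho-\rho b$, and the conjunction of bits $b_j$ is $\big(\rho-\sum_j(\rho-\rho b_j)\big)_+$. Boolean circuits can thus be simulated gate by gate. In particular, a polynomial-time algorithm on bit strings costs polynomially many gates [20].

**(R2) Multiplication.** If $|t|\le\Lambda\rho$, then

$$bt=\big(t-\Lambda(\rho-\rho b)\big)_+-\big(-t-\Lambda(\rho-\rho b)\big)_+.$$

Multiplying a dominated value by a given $\lambda$-bit integer therefore costs $2\lambda$ gates. Taking $t=\rho'\ge0$ transfers a bit to a dominated level $\rho'$.

**(R3) Bit extraction.** Fix $\eta\in(0,1)$. Let $t=\rho(k+\delta)$, where $k\in\{0,\dots,2^\lambda-1\}$ and $0\le\delta\le1-\eta$. The leading bit $b$ of $k$ satisfies

$$\rho b=\eta^{-1}\Big[\big(t-(2^{\lambda-1}-\eta)\rho\big)_+-\big(t-2^{\lambda-1}\rho\big)_+\Big].$$

Subtracting $2^{\lambda-1}\rho b$ from $t$ and repeating gives $k$ at level $\rho$ with $2\lambda$ gates.

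Once a region is known, its local function can be applied by the two-stage table lookup familiar from circuit synthesis [20].

**Lemma 2** (Table lookup). *Fix $N$ matrices $W_i\in\mathbb R^{n\times d}$. Given $i$ at level $\rho$ and a vector $\zeta$ with dominated entries, $W_i\zeta$ can be computed with $O(d\sqrt{nN}+n)$ gates.*

*Proof.* Number the matrices from $0$, and let missing ones be zero. Let $K$ be the power of two in $[\sqrt{nN},2\sqrt{nN})$, and split the bits of $i$ as $i=i'+Ki''$. Each indicator $[i'=s]$ or $[i''=t]$ costs one gate by (R1). Use (R2) to compute

$$\zeta_s=[i'=s]\,\zeta,\qquad y_t=\sum_sW_{s+Kt}\,\zeta_s,\qquad W_i\zeta=\sum_t[i''=t]\,y_t$$

for $0\le s<K$ and $0\le t<\lceil N/K\rceil$. The middle step is linear and needs no gates. The total is $(2d+1)K+(2n+1)\lceil N/K\rceil$. $\square$

### B. Searching many regions at once

The next lemma is the source of the saving. A *formula* is a binary tree of AND and OR operations.

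**Lemma 3** (Simultaneous search). *Let $\Phi$ be a formula with $s$ leaves. Each leaf is either a query bit, given at level $\rho$, or a fixed $\{0,1\}$-valued function of an index $i\in\{1,\dots,N\}$, where $N\ge2$. The bit stating that $\Phi$ is true for some $i$ can be computed at level $\rho$ with $O(s^2\sqrt N\log^2N)$ gates.*

*Proof.* Let $K:=\lceil\sqrt N\rceil$, and choose a prime $\pi$ with $K<\pi\le2K$. Arrange the indices in a $K\times K$ array $i(r,k)$, repeating some if necessary.

*Encoding the rows.* For each row $r$ and each index leaf $e$, interpolation modulo $\pi$ gives $U_{r,e}\in\mathbb Z[X]$, of degree less than $K$ and with coefficients in $\{0,\dots,\pi-1\}$, such that

$$U_{r,e}(k)\equiv e(i(r,k))\pmod\pi,\qquad k=1,\dots,K.$$

Substitute these polynomials for the index leaves, and regard the query bits as constant polynomials. Replace AND by $uv$ and OR by $u+v-uv$. Evaluating the tree in $\mathbb Z[X]$, without reduction modulo $\pi$, gives a polynomial $U_r$.

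Let $V:=\sum_rU_r=\sum_jv_jX^j$. Modulo $\pi$, the value $V(k)$ is the number of entries of column $k$ that satisfy $\Phi$. This number is at most $K<\pi$, so

$$\Phi\text{ holds for some }i\iff V(k)\not\equiv0\pmod\pi\ \text{ for some }k\in\{1,\dots,K\}. \tag{5}$$

The degree of $V$ is less than $sK$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. The quantity $1+\|\cdot\|$ is at most $K\pi$ at each leaf and is submultiplicative under both operations. Hence $|v_j|<K(K\pi)^s\le2^{\lambda-1}$ for an integer $\lambda=O(s\log N)$.

*Evaluating at one point.* Put $\alpha:=2^\lambda$. For any subformula with polynomial $U$, we can map a dominated value $t$ to $tU(\alpha)$ with at most two gates per leaf. An index leaf multiplies by a fixed constant, and a query leaf uses (R2). At inner nodes we use

$$t(uv)=(tu)v,\qquad t(u+v-uv)=tu+(t-tu)v,$$

which call each child once. All intermediate values are dominated, since there are finitely many queries. Starting from $t=\rho$ in each row gives $\rho V(\alpha)$ with at most $2sK$ gates.

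*Decoding the columns.* The integer $V(\alpha)+2^{\lambda-1}\sum_{j<sK}\alpha^j$ has base-$\alpha$ digits $v_j+2^{\lambda-1}$. Operation (R3) extracts its bits with $2sK\lambda$ gates. Every $\rho v_j$ is then a linear combination of available values. The same is true of $\rho e_k$, where

$$e_k:=sK\pi2^{\lambda-1}+\sum_{j<sK}v_j\,(k^j\bmod\pi).$$

The integer $e_k$ is non-negative, has $O(\lambda)$ bits, and is congruent to $V(k)$ modulo $\pi$. Extracting its bits and testing divisibility by $\pi$ costs $O(\lambda^2)$ gates. Doing this for every $k$ decides (5). The total is $O(sK\lambda+K\lambda^2)$. $\square$

From now on the partition has precision $\beta$. Let $\mathcal K_i\subset\mathbb R^d$ be the cone generated by $\Omega_i\times\{1\}$. In both cases (A) and (B),

$$\mathcal K_i=\{\zeta\mid a^\top\zeta\ge0\ \ \forall a\in\mathcal A_i\},\qquad\mathcal A_i\subset\mathbb Z^d,\qquad\|a\|_1\le H:=2d\,4^\beta. \tag{6}$$

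The set $\mathcal A_i$ contains the last unit vector. In case (A) it also contains the homogenized inequalities of $\Omega_i$. In case (B) it also contains those of $\Omega$, together with the vectors $\delta_ja_i-\delta_ia_j$.

**Lemma 4** (Locating an integer point). *Given at level $\rho$ a vector $q\in\bigcup_i\mathcal K_i$ with $\lambda$-bit integer entries, an index $i$ with $q\in\mathcal K_i$ can be computed at level $\rho$ with $\mathrm{poly}(\beta,\lambda)\sqrt{n_r}$ gates.*

*Proof.* Integer multiplication, iterated addition, and comparison have Boolean circuits of bounded fan-in and logarithmic depth [20, Ch. 3]. An inequality between sums of products of two integers therefore has a formula of polynomial size, with negations moved to the leaves. The bits of $i$ and of the data of region $i$ are fixed functions of $i$.

Lemma 3 thus decides whether some region satisfies a conjunction of polynomially many such inequalities. Adding the condition $i\le J$ and bisecting on $J$ finds such a region with $O(\log n_r)$ calls.

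In case (A), apply this to the inequalities (6). In case (B), first find by bisection the largest integer $\theta$ for which some $i$ satisfies

$$4^\beta a_i^\top q\ge\theta\delta_i,$$

and then find such an $i$. Its value $a_i^\top q/\delta_i$ is less than $4^{-\beta}$ below the maximum over all indices. Distinct values differ by at least $1/(\delta_i\delta_j)\ge4^{-\beta}$, so $i$ is a maximizer and $q\in\mathcal K_i$. The number of calls is $\mathrm{poly}(\beta,\lambda)$. $\square$

### C. From real parameters to integer points

Rounding $p$ once is not enough, because $p$ may be arbitrarily close to a face shared by many regions. Following the idea of [15], we approximate $\xi$ by an integer direction, then approximate the remainder, and so on.

We use simultaneous approximation [21, Prop. 1.39]. Given $\bar u\in\mathbb Q^d$ and a rational $\epsilon\in(0,1)$, it finds in polynomial time $q\in\mathbb Z^d$ and $t\in\mathbb Z$ with

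$$\|q-t\bar u\|_\infty\le\epsilon,\qquad1\le t\le2^{d(d+1)/4}\epsilon^{-d}.$$

Set $\epsilon:=1/(4H)$. Let $E$ be the least integer with $2^E\ge2^{d(d+1)/4}\epsilon^{-d-1}$, and put $\Theta:=2^{E+1}H$. Note that $E\le\mathrm{poly}(\beta)$.

Fix shifts $\sigma_1,\dots,\sigma_d\in[0,1)$ and let $L_0:=\{0\}$. For $l=1,2,\dots$, as long as $\xi\notin L_{l-1}$, perform the following steps.

1. Project $\xi$ orthogonally onto $L_{l-1}^\perp$, and scale by a positive factor to obtain $u_l$ with $\|u_l\|_\infty=1$.
2. Round to
$$k_l:=\big\lfloor2^E(u_l+\mathbf 1)+\sigma_l\mathbf 1\big\rfloor. \tag{7}$$
3. Apply simultaneous approximation to $2^{-E}k_l-\mathbf 1$, obtaining $q_l$ and $t_l$.
4. Put $L_l:=\operatorname{span}(q_1,\dots,q_l)$ and $\bar q_l:=\sum_{k\le l}\Theta^{l-k}q_k$.

**Lemma 5** (Integer points determine the local function). *The procedure stops after $r\le d$ rounds, with $\xi\in L_r$. Suppose $\xi\in\mathcal K_i$ and $1\le l\le r$. Then $\bar q_l\in\mathcal K_i$, and every $j$ with $\bar q_l\in\mathcal K_j$ satisfies $W_j=W_i$ on $L_l$.*

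*Proof.* The vector $2^{-E}k_l-\mathbf 1$ is within $2^{-E}$ of $u_l$ in each entry, and $t_l\le\epsilon2^E$. Hence

$$\|q_l-t_lu_l\|_\infty\le\frac1{2H},\qquad\|q_l\|_\infty\le2^E. \tag{8}$$

If $q_l\in L_{l-1}$, orthogonality would give $\|q_l-t_lu_l\|_2\ge\|t_lu_l\|_2\ge1$, contrary to (8). The dimension of $L_l$ therefore grows in each round, which proves the first statement.

Let $a\in\mathbb Z^d$ satisfy $\|a\|_1\le H$. The integers $a^\top q_k$ have absolute value at most $\Theta/2$. For every $\vartheta\ge\Theta$, the sign of $a^\top\sum_{k\le l}\vartheta^{l-k}q_k$ is thus the sign of the first non-zero $a^\top q_k$ with $k\le l$, or zero if there is none.

Now let $a\in\mathcal A_i$, and suppose $k$ is the first index with $a^\top q_k\ne0$. Then $a\perp L_{k-1}$, so $a^\top u_k$ is a positive multiple of $a^\top\xi\ge0$. By (8), $a^\top q_k\ge-1/2$. As a non-zero integer, it is positive. This proves $\bar q_l\in\mathcal K_i$.

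If also $\bar q_l\in\mathcal K_j$, the sign rule gives $\sum_{k\le l}\vartheta^{l-k}q_k\in\mathcal K_i\cap\mathcal K_j$ for all $\vartheta\ge\Theta$. By continuity of $f$, the matrices $W_i$ and $W_j$ agree on this intersection. The polynomial $\sum_{k\le l}\vartheta^{l-k}(W_i-W_j)q_k$ therefore vanishes identically, and so does each coefficient. $\square$

We attach two integer matrices with kernel $L_l$ to each round.

- The matrix $O_l$ is a positive multiple of the orthogonal projector onto $L_l^\perp$.
- The matrix $P_l$ satisfies $\zeta-P_l\zeta\in L_l$ for all $\zeta$.

To obtain $P_l$, take a unimodular $Z$ such that the last $d-l$ rows of $Z[q_1\ \cdots\ q_l]$ vanish, and set $P_l:=Z^{-1}\operatorname{diag}(0_l,I_{d-l})Z$. Such a $Z$ can be computed in polynomial time [22]. Thus $O_l$ and $P_l$ are polynomial-time functions of $q_1,\dots,q_l$. We put $O_0=P_0=I$.

Integrality matters here, because (R2) provides multiplication by a computed integer but not division.

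### D. Construction of the generating problem

*Proof of Theorem 3.* The components of $f$ span a space of dimension at most $dn_r$. Keeping only a basis and recovering the others through $T$, we may assume $n\le dn_r$, so that $n\le\sqrt d\sqrt{nn_r}$. By Lemma 1, it suffices to compute $f$ on $\Omega$ with $\mathrm{poly}(\beta)\sqrt{nn_r}$ gates.

Let $\eta:=1/(4d^2)$ and $\Sigma:=\{0,\eta,\dots,1-\eta\}^d$. Call $\sigma\in\Sigma$ *good for* $p$ if every number rounded in (7), in every round, has fractional part at most $1-\eta$.

*Step 1: A program that is exact whenever its shifts are good.* Fix $\sigma$, and consider the parameters for which it is good. The program has $d$ stages. For $l\le r$, stage $l$ receives

$$\xi_l:=P_{l-1}\xi,\qquad y_l:=O_{l-1}\xi,\qquad\rho_l:=\|y_l\|_\infty>0.$$

For $l>1$ it also receives $q_1,\dots,q_{l-1}$ and an index $i_{l-1}$ at level $\rho_l$.

By (8), only finitely many pairs $(P_{l-1},O_{l-1})$ occur. The matrices in each pair have the same kernel, so $\xi_l$ is dominated by $\rho_l$. The stage does the following.

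1. It computes $k_l$ at level $\rho_l$ by applying (R3) to the entries of $2^E(y_l+\rho_l\mathbf 1)+\sigma_l\rho_l\mathbf 1$. This is valid because $y_l=\rho_lu_l$ and $\sigma$ is good.
2. It computes $q_l$, $\bar q_l$, $O_l$, and $P_l$ by (R1). All have $\mathrm{poly}(\beta)$ bits.
3. It finds $i_l$ with $\bar q_l\in\mathcal K_{i_l}$ by Lemma 4. Such an index exists by Lemma 5.
4. It computes $\Delta_l:=W_{i_l}\xi_l-W_{i_{l-1}}\xi_l$ by Lemma 2, where $W_{i_0}:=0$.
5. It computes $\xi_{l+1}=P_l\xi_l$ and $y_{l+1}=O_l\xi_l$ by (R2). These identities hold because $\xi-\xi_l\in L_{l-1}\subset L_l$.
6. It computes $\rho_{l+1}$, which is dominated by $\rho_l$, and transfers the required bits to that level by (R2).

Since $\xi\in L_r$, everything passed on by stage $r$ is zero. Any later stages therefore return $\Delta_l=0$. The output of the program is $\sum_{l=1}^d\Delta_l$.

Let $p\in\Omega_i$. By Lemma 5, $W_{i_l}$ and $W_{i_{l-1}}$ both agree with $W_i$ on $L_{l-1}$, which contains $\xi-\xi_l$. For $l=1$ this is trivial. Hence $\Delta_l=(W_{i_l}-W_{i_{l-1}})\xi$ for $l\le r$, and

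$$\sum_{l=1}^d\Delta_l=W_{i_r}\xi=W_i\xi=f(p).$$

The second equality uses $\xi\in L_r$ and Lemma 5. By Lemmas 2 and 4, the program has $\mathrm{poly}(\beta)\sqrt{nn_r}$ gates.

*Step 2: Few shifts serve all parameters.* We use a union bound in the manner of [23]. Fix $p$ and draw $\sigma$ uniformly from $\Sigma$. The vector $u_l$ depends only on $p$ and $\sigma_1,\dots,\sigma_{l-1}$. For each entry of $u_l$, at most one value of $\sigma_l$ gives a fractional part above $1-\eta$. Thus $\sigma$ is good for $p$ with probability at least $1-d^2\eta=3/4$.

Next we count the sets $\{\sigma\mid\sigma\text{ is good for }p\}$. Given $q_1,\dots,q_{l-1}$, the following information determines, for each $\sigma_l$, the outcome of round $l$ and whether its fractional parts are admissible:

- whether $O_{l-1}\xi$ vanishes;
- which entry attains its norm, and with which sign;
- the position of each entry of $u_l$ relative to the multiples of $\eta2^{-E}$ in $[-1,1]$.

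All of this is determined by the signs of integer linear forms in $\xi$ whose coefficients have $\mathrm{poly}(\beta)$ bits. By induction on $l$, the signs of all such forms determine the set of good shifts. There are $2^{\mathrm{poly}(\beta)}$ such forms, and $k$ forms on $\mathbb R^d$ have at most $(2k+1)^d$ sign patterns. Hence only $2^{\mathrm{poly}(\beta)}$ sets of good shifts occur.

Draw $J$ shift vectors independently. By Hoeffding's inequality, the probability that at most half of them lie in a given set of good shifts is at most $e^{-J/8}$. For some odd $J\le\mathrm{poly}(\beta)$, the union bound therefore gives $J$ shift vectors of which a strict majority is good for each $p\in\Omega$.

*Step 3: Taking the median.* Run the $J$ corresponding programs and take the median of their outputs in each component. Sorting by pairwise maxima and minima costs at most $nJ^2$ gates. For every $p\in\Omega$, a strict majority of the outputs equals $f(p)$, so the median does too.

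The resulting program has $\mathrm{poly}(\beta)\sqrt{nn_r}$ gates. Since $\beta\ge2$, all constants can be absorbed into the exponent $\kappa$. $\square$

## IV. COMPLEMENTARITY MODELS FOR HYBRID SYSTEMS

Let $x^+=f(x,u)$ be a continuous PWA system with $n$ states, and put $p:=(x,u)$, so that $m$ counts both states and inputs.

### A. Models with an optimality structure

Suppose (1) generates $f$ and $Q\succ0$. Substituting $z=-Q^{-1}(R\xi+F^\top w)$ into $x^+=Tz$ and $v=G\xi-Fz$ gives an LC model (2) of the same size, with $D=FQ^{-1}F^\top\succeq0$. This is the inverse parametric quadratic programming model of [1].

Lemma 5 of [1] bounds its number of complementarity variables by $2nn_r$ for regular subdivisions. Theorem 2 lowers this to $n_r-1$ under the same assumption. The matrix $D$ obtained from (4) is tridiagonal and positive definite, so $w$ is unique. For partitions of precision $\beta$, Theorem 3 gives $\beta^\kappa\sqrt{nn_r}$, which is smaller when $n_r$ is large compared with $\beta$.

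### B. Models for arbitrary real data

A general LC model can guess the active region and then check it. If the regions have few facets, this removes both the precision assumption and the logarithmic factors.

**Theorem 4** (LC models for real data). *Suppose each region is defined by at most $c$ inequalities with real coefficients. Then $f$ has an LC model of size $O\big(m\sqrt{(n+c)n_r}+n+c\big)$.*

*Proof.* Repeat regions until their number is a power of two. Encode an index $i$ by variables satisfying $0\le b\perp1-b\ge0$. These are bits at level $1$, and $\xi$ is dominated by $1$ because $\Omega$ is bounded.

Stack $W_i$ and the inequalities of $\Omega_i$ into an $(n+c)\times d$ matrix. Lemma 2 computes $W_i\xi$ and the slacks of these inequalities. Express each gate by $0\le w_k\perp w_k-g_k\ge0$. For each slack $e$, impose $0\le w'\perp e\ge0$ with a new variable $w'$ that appears nowhere else.

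The system has a solution with index $i$ exactly when $p\in\Omega_i$, and its output is then $W_i\xi=f(p)$. $\square$

Together with Theorem 1, this shows that for fixed $n$, $m$, and $c\ge2m$, the worst-case size of an LC model is $\Theta(\sqrt{n_r})$.

## V. CONCLUSION AND OUTLOOK

For partitions of polylogarithmic precision and $n<n_r$, the bound $2nn_r$ of [1] can be replaced by its square root, up to polylogarithmic factors, while keeping strict convexity and exactness. No LC model improves on the square root in the worst case. For regular subdivisions of unrestricted dimension, the optimum is $n_r-1$.

Theorem 3 concerns the number of constraints and is not proposed as a numerical method. We have not optimized $\kappa$, the constraint matrix is dense, and Lemma 3 uses coefficients exponential in $\sqrt{n_r}$. We do not know whether such coefficients can be avoided, or whether Theorem 3 holds in fixed dimension for regular subdivisions with arbitrary real data.
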